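# The Regret of Online Influence Maximization on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning the best $K$ seeds of an $L$-node social network under the independent cascade model with edge semi-bandit feedback. Wen, Kveton, Valko, and Vaswani asked for a metric of the topology and the activation probabilities that characterizes the difficulty of this problem. We give one, the *pivotal variance*, and prove upper and lower regret bounds in terms of it for every graph, all activation probabilities, and every horizon $n$. The bounds match up to a factor $K$, logarithmic factors, and an additive term polynomial in $L$. For every directed graph $\mathcal G$, the minimax regret at long horizons equals $\Gamma_{\mathcal G}\sqrt n$ up to a factor $O(\sqrt{K\log L})$, where $\Gamma_{\mathcal G}$ has an explicit variational formula. For fixed $K$ we evaluate this formula on all topologies studied by Wen et al. Up to logarithms, it is $L^{1/2+1/(2K)}$ on stars, $L$ on rays and worst-case trees, and $L^{3/2}$ on grids and complete graphs.

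## 1 Introduction

In viral marketing, an agent gives a product to a few users of a social network and relies on them to spread it. Choosing these *seeds* so as to reach the most users is the *influence maximization* (IM) problem [2]. In the *independent cascade* (IC) model, each newly influenced user has one chance to influence each out-neighbor, and succeeds with the *activation probability* of the edge between them.

When these probabilities are unknown, the agent must learn them from its own campaigns. We study this IM bandit problem with *edge semi-bandit feedback*, where each campaign reveals the outcomes of all edges that leave influenced nodes.

Wen et al. [1] singled out an open challenge: find a complexity metric that depends on the topology and the activation probabilities, and that characterizes the information-theoretic difficulty of IM bandits. They proposed the maximum observed relevance and bounded the regret from above in terms of it. Later work improved the upper bounds [4, 5, 6, 7]. A characterization also needs a matching lower bound for the given network, and we know of none for general graphs.

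We resolve this challenge up to logarithmic factors, a factor depending on $K$, and a lower-order term. We make four contributions. First, we define the *pivotal variance*, which compares how much an edge matters to the choice between near-optimal seed sets with how cheaply it can be observed. Second, we give an algorithm, `IMDesign`, whose regret on every instance is governed by this metric. Third, we prove that no algorithm can beat the metric, even if it is told every activation probability up to a small relative error. These two bounds determine the minimax regret of every graph. Finally, we evaluate the metric on the topologies of [1], and we exhibit a sharp transition in the minimax regret as the activation probabilities grow.

Our results are statistical. The algorithm enumerates seed sets, and its additive term is of order $L^2|\mathcal E|$, where $|\mathcal E|$ is the number of edges. It is therefore not a substitute for oracle-based methods on large networks.

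## 2 Influence Maximization under the Independent Cascade Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $L\ge2$ nodes and at least one edge. Let $\mathcal A$ be the family of $K$-subsets of $\mathcal V$. Given weights $w\in[0,1]^{\mathcal E}$, each edge $e$ is *open* independently with probability $w_e$. A node is *influenced* by $S\in\mathcal A$ if it can be reached from $S$ along open edges. We write $f(S,w)$ for the expected number of influenced nodes, and set
$$\Delta_S=\max_{S'\in\mathcal A}f(S',w)-f(S,w),\qquad \mathcal A_\varepsilon=\{S:\Delta_S\le\varepsilon\}.$$

Let $P_{S,u}$ be the probability that $S$ influences $u$, and put $P_{S,e}=P_{S,u}$ for $e=(u,v)$. Define
$$\sigma_e=\sqrt{w_e(1-w_e)},\qquad g_{S,e}=\frac{\partial f(S,w)}{\partial w_e}.$$
An edge is *pivotal* for a node if that node is influenced when the edge is open and not when it is closed. Since $f$ is multilinear, $g_{S,e}$ is the expected number of nodes for which $e$ is pivotal. In particular, $0\le g_{S,e}\le LP_{S,e}$.

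Vectors indexed by edges are multiplied coordinatewise. For $m\ge0$ we write $\|y\|_m^2=\sum_e y_e^2/m_e$, with $0/0=0$. An *allocation* is a vector $N\in[0,\infty)^{\mathcal A}$. We write $|N|=\sum_SN_S$, $\Delta_N=\sum_SN_S\Delta_S$, and $P_{N,e}=\sum_SN_SP_{S,e}$. The letter $C$ denotes universal constants, and $\tilde O$ hides powers of $\log(nL)$.

## 3 Influence Maximization Semi-Bandit

### 3.1 Protocol

The agent knows $\mathcal G$, $K$, and the horizon $n$, but not the true weights $\bar w$. In round $t$ it chooses $S_t\in\mathcal A$, and the edges are drawn afresh. It earns the number of influenced nodes and sees the state of every edge whose start node is influenced. Thus $e$ is observed with probability $P_{S_t,e}$. Unless stated otherwise, the quantities of Section 2 are evaluated at $\bar w$.

### 3.2 Linear generalization

As in [1], we allow a known feature matrix $X\in\mathbb R^{|\mathcal E|\times d}$ whose column space contains $\bar w$. We treat two cases together.

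- In the *tabular* case $X=I$, we assume nothing about $\bar w$ and set $\Lambda=0$.
- For any other $X$, we assume a known $\Lambda$ such that $\sigma_e^2\ge1/\Lambda$ for all $e$. This parameter enters only lower-order terms.

### 3.3 `IMDesign` algorithm

The algorithm keeps a coarse *pilot* estimate of the weights and linearizes $f$ around it. In each phase it finds the cheapest experiment that compares the surviving seed sets in this linearization, and runs that experiment on fresh data.

The pilot uses only the initialization and Step 1 below. If these rounds have observed edge $e$ a total of $k_e$ times, let $\hat w_e$ be the empirical mean and let $r_e=\sqrt{\ell/k_e}$. Hats denote quantities evaluated at $\hat w$. We set
$$\hat D_S=\sum_e\hat P_{S,e}r_e^2,\quad \ell=4\log(2n^2|\mathcal E|),\quad \tau=\frac1{64L^2},\quad \varepsilon_j=\frac L{2^{j}},\quad J=\lceil\log_2n\rceil .$$
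Given parameters $\delta_j\in(0,1]$, let $\lambda_j$ be the least odd integer that is at least $8\log((|\mathcal A|+|\mathcal E|)/\delta_j)$.

**Algorithm 1: `IMDesign`** (stopped after $n$ rounds)

*Initialization.* For each node, play a set containing it $\lceil(|\mathcal E|+\Lambda)\ell\rceil$ times. Declare all sets active.

*Phase $j=0,\dots,J-1$.* Let $\varepsilon=\varepsilon_j$ and fix an active set $S_0$. Give each active set the *charge* $c_S=\varepsilon$. Inactive sets keep their last charge.

1. While some $S\in\mathcal A$ has $\hat D_S>\tau c_S$, play it and update the pilot.
2. Minimize $c(N)=\sum_SN_Sc_S$ over allocations $N$ and vectors $y^S$, subject to the following constraints for all edges $e$ and all active $S$:
$$\hat P_{N,e}\ge1+\frac{c(N)}{4L^2},\qquad X^\top y^S=X^\top(\hat g_S-\hat g_{S_0}),\qquad \big\|(\hat\sigma+r/2)\,y^S\big\|_{\hat P_N}\le\frac{\varepsilon}{64}.\tag{1}$$
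3. Form $N^+$ by adding mass $c(N)/\varepsilon$ to $N$ at $S_0$. Play $\lceil12\lambda_j|N^+|\rceil$ independent draws from $N^+/|N^+|$. For each edge $e$, cut its first observations in this step into $\lambda_j$ blocks of length $\lceil\hat P_{N,e}\rceil$. Let $\tilde w^{(i)}$ be the vector of means of the $i$-th blocks.
4. For each active $S$, compute
$$\tilde f(S)=f(S,\hat w)-f(S_0,\hat w)-\langle\hat g_S-\hat g_{S_0},\hat w\rangle+\operatorname{median}_i\langle y^S,\tilde w^{(i)}\rangle .$$
If some block is incomplete, set $\tilde f\equiv0$ instead. Deactivate every $S$ with $\tilde f(S)<\max\tilde f-\varepsilon/4$.

*Final stage.* Play any active set, with charge $\varepsilon_J$.

Program (1) is convex. It is always feasible, because one can seed every node equally and sufficiently often.

### 3.4 Performance metrics

The regret of an algorithm is $R(n,\bar w)=\mathbb E\sum_{t\le n}\Delta_{S_t}$. This is the unscaled regret, which is the scaled regret of [1] for an exact oracle. In the tabular case, the minimax regret of the graph is $R^*(n)=\inf\sup_{\bar w}R(n,\bar w)$, where the infimum is over all algorithms.

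## 4 Analysis

### 4.1 Pivotal variance

Suppose that each edge $e$ is observed $m_e$ times. The best linear unbiased estimate of $\langle x,\bar w\rangle$ then has variance
$$V_m(x)=\min\{\|\sigma y\|_m^2:\ X^\top y=X^\top x\}.$$
The *pivotal variance* of an instance at accuracy $\varepsilon$ is
$$\Gamma_\varepsilon^2(w)=\inf_{N\ne0}\ \frac{\Delta_N+\varepsilon|N|}{\varepsilon}\ \max_{S,S'\in\mathcal A_\varepsilon}V_{P_N}(g_S-g_{S'}).\tag{2}$$
The objective does not change when $N$ is rescaled. In the tabular case it is therefore the following infimum over distributions $\mu$ on seed sets:
$$\Gamma_\varepsilon^2(w)=\inf_\mu\Big(1+\frac{\Delta_\mu}\varepsilon\Big)\max_{S,S'\in\mathcal A_\varepsilon}\sum_e\frac{w_e(1-w_e)\,(g_{S,e}-g_{S',e})^2}{P_{\mu,e}}.$$

The metric of [1] counts the nodes that an edge could help to reach. The pivotal variance counts the nodes for which the edge is pivotal, and only insofar as near-optimal sets differ in this respect. It also accounts for learning about one seed set by playing another, at the price of the other set's gap.

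The ratio $\Gamma_\varepsilon^2/\varepsilon$ is the cost of resolving gaps of size $\varepsilon$, whereas ignoring them costs $n\varepsilon$. We therefore define the *regret scale*
$$\mathcal R_n(w)=\sup_{0<\varepsilon\le L}\min\{n\varepsilon,\ \Gamma_\varepsilon^2(w)/\varepsilon\}.$$
In the tabular case we also define a quantity that depends only on the topology and $K$:
$$\Gamma_{\mathcal G}=\lim_{\varepsilon\downarrow0}\ \sup_w\Gamma_\varepsilon(w).$$
Appendix C shows that the limit exists.

### 4.2 Regret guarantees

**Theorem 1 (upper bound).** *Run `IMDesign` with $\delta_j=1/n$, so that $\lambda_j=\lambda=O(K\log L+\log n)$. For every instance and every $n$,*
$$R(n,\bar w)\le C\lambda\log(2n)\,\mathcal R_{n/\lambda}(\bar w)+CL^2(|\mathcal E|+K+\Lambda)\log^2(nL).$$
*The first term is at most $\tilde O(K\,\mathcal R_n(\bar w))$, and also at most $\tilde O(\sqrt{Kn}\,\sup_{\varepsilon\le L}\Gamma_\varepsilon(\bar w))$.*

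**Theorem 2 (lower bound).** *Let $\mathcal R=\mathcal R_n(\bar w)\ge2^{13}L^2(1+\Lambda)$, and let $\eta=(2^{11}L^2(1+\Lambda)/\mathcal R)^{1/2}$. For every algorithm, even one that is given $\bar w$, there are weights $w'$ in the column space of $X$ such that*
$$|w'_e-\bar w_e|\le\eta\,\bar w_e(1-\bar w_e)\ \text{ for all }e,\qquad R(n,w')\ge2^{-14}\,\mathcal R .$$

**Theorem 3 (minimax regret of every graph).** *In the tabular case, for every $\mathcal G$, $K$, and $n$,*
$$2^{-14}\sup_w\mathcal R_n(w)-L^2\ \le\ R^*(n)\ \le\ \tilde O\big(K\sup_w\mathcal R_n(w)+L^2(|\mathcal E|+K)\big).$$
*Moreover,*
$$2^{-14}\,\Gamma_{\mathcal G}\le\liminf_{n\to\infty}\frac{R^*(n)}{\sqrt n}\le\limsup_{n\to\infty}\frac{R^*(n)}{\sqrt n}\le C\sqrt{K\log L}\ \Gamma_{\mathcal G}.$$

We now evaluate the metric on the topologies of [1]. An undirected edge stands for two directed edges with separate weights. The *bar* graph is a perfect matching. The *ray* graph has a center and about $\sqrt L$ paths, each of about $\sqrt L$ nodes.

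| Topology | Upper bound in [1], up to logarithms | Minimax regret $\gamma\sqrt n$, up to logarithms |
|---|---|---|
| bar | $L\sqrt n$ | $L^{1/2}\sqrt n$ |
| star | $L^2\sqrt n$ | $L^{1/2+1/(2K)}\sqrt n$ |
| ray | $L^{9/4}\sqrt n$ | $L\sqrt n$ |
| any tree with a matching of size $K$ | $L^{5/2}\sqrt n$ | $L\sqrt n$ |
| square grid | $L^{5/2}\sqrt n$ | $L^{3/2}\sqrt n$ |
| complete graph | $L^4\sqrt n$ | $L^{3/2}\sqrt n$ |

*Table 1: Tabular regret for fixed $K$.*

**Theorem 4.** *Consider the tabular case, with $K$ fixed and $L$ sufficiently large. Implied constants may depend on $K$ and on $\beta$ below.*

1. *In each row of Table 1, $R^*(n)=\tilde\Theta(\gamma\sqrt n)$ for all $n\ge L^5$. Also $\Gamma_{\mathcal G}=\Theta(\gamma)$, up to a factor $\log L$ for rays and trees.*
2. *On the complete graph, restrict all weights to $[0,\beta/L]$ for a fixed $\beta>0$. For $n\ge L^7$, the minimax regret is $\tilde\Theta(\sqrt{Ln})$ if $\beta<1$, and $\tilde\Theta(L^{3/2}\sqrt n)$ if $\beta>1$.*

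The proofs are in Appendices A–D. We first comment on the results.

**Dependence on topology:** For $K=1$, all trees are equally hard up to logarithms, although their maximum observed relevance varies polynomially. The path and the grid have relevance of the same order, but their regrets differ by a factor of about $\sqrt L$. On the star, each additional seed lowers the exponent.

**Dependence on activation probabilities:** Part 2 of Theorem 4 shows that the regret jumps by a factor of about $L$ at the percolation threshold. Theorem 1 also adapts to gaps. If the optimal set is unique, then $\Gamma_\varepsilon=0$ for $\varepsilon$ below the smallest gap, and the regret is polylogarithmic in $n$.

**Tightness in $K$:** The factor $\sqrt K$ in Theorem 3 cannot be removed for this metric. The bar graph has $\Gamma_{\mathcal G}\le\sqrt L$ for all $K$. It also contains the problem of choosing $K$ of $L/2$ independent Bernoulli arms, whose regret is $\Omega(\sqrt{KLn})$ for large $L/K$ [20]. A characterization that is tight for polynomially large $K$ remains open, as does the optimal additive term.

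### 4.3 Proof sketch

The main obstacle is that the rewards, their gradients, and the observation probabilities are all high-degree polynomials in the unknown weights. We control them in the coordinates $\varphi_e=2\arcsin\sqrt{w_e}$, where a martingale argument along the cascade gives
$$|\partial_h\partial_kf(S,\cdot)|\le L\Big(\sum_eP_{S,e}h_e^2\Big)^{1/2}\Big(\sum_eP_{S,e}k_e^2\Big)^{1/2}.$$
So the curvature of a seed set's reward is bounded by the information gained from playing that set. This holds on graphs with cycles, and for weights arbitrarily close to $0$ or $1$.

For the upper bound, Step 1 plays a set whenever its linearization is too inaccurate relative to its charge. By the curvature bound, every such play is informative. Hence Step 1 has total cost polylogarithmic in $n$, whatever the gaps are. After Step 1, the problem is linear to the required accuracy, and program (1) costs $O(\Gamma_\varepsilon^2/\varepsilon+L^2)$.

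For the lower bound, an algorithm with small regret leaves some difference $g_S-g_{S'}$ poorly estimated. We move the weights both ways along the corresponding direction. The curvature bound shows that no seed set is good in both alternatives, and the algorithm cannot tell them apart.

## 5 Related Work

IM bandits with edge feedback were analyzed by Chen et al. [3] and Wen et al. [1]; see [8] for a survey. Wang and Chen [4] obtained regret $\tilde O(L|\mathcal E|\sqrt n)$. Perrault et al. [5], with a refinement in [6], used the independence of edges to obtain a gap-dependent bound whose leading term corresponds to $L\sqrt{|\mathcal E|n}$. This already has the right exponent on the grid. Liu et al. [6, 7] developed variance-aware bounds for triggered arms. These works give no lower bound for a given graph. Other work treats one-step influence [21], adversarial edges [22], and node-level feedback [23].

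**Instance-dependent regret:** The closest algorithm to ours is that of Wagenmaker, Katz-Samuels, and Jamieson [9]. We take from it the idea of phases that minimize the regret of an experimental design; see also [15, 16]. Their rewards are linear and their observation pattern is known, whereas our design must itself be learned. Wu, György, and Szepesvári [10] proved finite-time instance-dependent lower bounds for Gaussian side observations. The theory of Graves and Lai [14] and its finite-time version [11] concern the logarithmic regime.

The decision-estimation coefficient gives general upper and lower bounds [12]. They are separated by the estimation complexity of the model class, which is of order $|\mathcal E|$ here. For convex classes this can be replaced by the logarithm of the number of actions [13], but mixtures of IC models are not IC models.

**Techniques:** Our first-derivative bound is a form of the O'Donnell–Servedio inequality [17]. The second-derivative bound is in the spirit of the revealment bounds of Schramm and Steif [18]. The arcsine coordinates and the one-step correction of a pilot are classical [19], as are the median of means and heavy-path decomposition. Lemma 4 is the Kiefer–Wolfowitz argument [24].

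# Appendix

## A Proof of Theorem 1

We prove a stronger statement that allows any confidence parameters.

**Theorem 5.** *For any $\delta_0,\dots,\delta_{J-1}\in(0,1]$, `IMDesign` satisfies*
$$R(n,\bar w)\le C\sum_{j<J}\Big[\min\Big\{n\varepsilon_j,\ \lambda_j\Big(\frac{\Gamma_{\varepsilon_j}^2}{\varepsilon_j}+L^2\Big)\Big\}+\delta_jn\varepsilon_j\Big]+CL^2(|\mathcal E|+\Lambda)\log^2(nL).$$

Theorem 1 follows because $\min\{n\varepsilon,\lambda\Gamma_\varepsilon^2/\varepsilon\}\le\lambda\mathcal R_{n/\lambda}$.

Throughout, we write $w_e=(1-\cos\varphi_e)/2$ with *angle* $\varphi_e\in[0,\pi]$. Then $dw_e/d\varphi_e=\sigma_e=\frac12\sin\varphi_e$, so $\nabla_\varphi f(S,\cdot)=\sigma g_S$. The next lemma is used in both the upper and the lower bound.

**Lemma 1 (stability).** *Suppose the angles of $w$ and $w'$ satisfy $|\varphi'_e-\varphi_e|\le r_e$, where $\sum_er_e^2\le1$. Fix $S$ and let $D=\sum_eP_{S,e}r_e^2$. Unprimed quantities refer to $w$ and primed ones to $w'$. Then:*

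*(a) $D/3\le D'\le3D$.*

*(b) $|f(S,w')-f(S,w)-\langle g_S,w'-w\rangle|\le2LD$.*

*(c) $P'_{S,e}\le2P_{S,e}+\frac32D$ and $P_{S,e}\le2P'_{S,e}+\frac32D$ for all $e$.*

*(d) $\|\sigma'g'_S-\sigma g_S\|_m^2\le3L^2D\max_e(2P_{S,e}+\frac32D)/m_e$ for all $m>0$.*

### A.1 Proof of Theorem 5

A cascade can be explored one edge at a time, and the decision to observe an edge is made before its state is revealed. We may therefore draw an i.i.d. Bernoulli sequence for each edge in advance, and read its next entry at each observation. We use independent families of sequences for the pilot and for each execution of Step 3.

Call the pilot *valid* if $|\hat\varphi_e-\varphi_e|\le r_e$ for all $e$. By Jensen's inequality, the Bernoulli divergence satisfies
$$\mathrm{kl}(\hat w_e,\bar w_e)\ge-2\log\cos\frac{\hat\varphi_e-\varphi_e}2\ge\frac{(\hat\varphi_e-\varphi_e)^2}4 .$$
By Chernoff's bound, the condition fails for a given edge and sample size with probability at most $2e^{-\ell/4}$. So with probability at least $1-1/n$, the pilot is valid at all times after initialization.

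After initialization we have $\sum_er_e^2\le1$, and outside the tabular case we also have $r\le\sigma$. A valid pilot has $|\hat\sigma-\sigma|\le r/2$, and so
$$\sigma\le\hat\sigma+r/2\le\sigma+r.\tag{3}$$

Call a completed phase $j$ *accurate* if $\tilde f(S)$ is within $\varepsilon_j/16$ of $f(S,\bar w)-f(S_0,\bar w)$ for every active $S$. In an accurate phase, an active optimal set survives. Every survivor then has gap at most $3\varepsilon_j/8$, and every deactivated set has gap greater than $\varepsilon_j/8$. By induction, if all phases before $j$ are accurate, then in phase $j$
$$\text{all active sets lie in }\mathcal A_{\varepsilon_j},\qquad \Delta_S\le c_S\le8(\Delta_S+\varepsilon_j)\ \text{ for all }S.\tag{4}$$

**Lemma 2.** *Condition on the history at Step 2 of phase $j$, and suppose the pilot is valid. Then the phase is completed inaccurately with probability at most $\delta_j$.*

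**Lemma 3.** *If the pilot is valid at Step 2 and (4) holds, then $c(N)\le C(\Gamma_{\varepsilon_j}^2/\varepsilon_j+L^2)$.*

Let $j^*$ be the first inaccurate phase and let $\varepsilon^*=\varepsilon_{j^*}$. If there is no such phase, set $j^*=\infty$ and $\varepsilon^*=0$. By Lemma 2,
$$\mathbb E[n\varepsilon^*]\le L+\sum_j\delta_jn\varepsilon_j.$$
Every set played after initialization has $\Delta_S\le c_S+\varepsilon^*$. Indeed, (4) covers all rounds through phase $j^*$ and all sets deactivated before that phase, and the other sets have gap at most $\varepsilon^*$.

Initialization costs at most $L^2\lceil(|\mathcal E|+\Lambda)\ell\rceil$. It remains to bound the expected total charge of the later rounds. The final stage contributes at most $L$.

*Step 1.* With a valid pilot, Lemma 1(a) shows that a played set has
$$c_S<\frac{\hat D_S}\tau\le\frac3\tau\sum_eP_{S,e}\frac\ell{k_e}.$$
In expectation, $P_{S,e}$ may be replaced by the indicator that $e$ is observed. Each observation increments $k_e$. The expected charge over all phases is therefore at most $3\ell|\mathcal E|(1+\log n)/\tau+L$, where the last term covers invalid pilots.

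*Step 3.* We have $c(N^+)=2c(N)$ and $|N^+|\ge\max\{1,c(N)/\varepsilon_j\}$. Given the history, the expected charge of this step is thus at most $\min\{2n\varepsilon_j,26\lambda_jc(N)\}$, even if the horizon interrupts it. For $j\le j^*$ and a valid pilot, we apply Lemma 3. The phases after $j^*$ contribute at most $2\,\mathbb E[n\varepsilon^*]$. The phases with an invalid pilot contribute at most $4L$.

Adding these terms proves the theorem. ∎

### A.2 Proof of Lemma 1

First suppose that all weights lie in $(0,1)$. Let $O_e$ indicate that $e$ is observed, let $\omega_e\in\{0,1\}$ be its state, and put
$$\chi_e=\frac{\omega_e-w_e}{\sigma_e},\qquad M_h=\sum_eO_eh_e\chi_e,\qquad Q(h)=\sum_eP_{S,e}h_e^2.$$
Exploring the cascade edge by edge expresses $M_h$ as a sum of martingale differences, so $\mathbb EM_h^2=Q(h)$. Also, $O_e$ is independent of $\chi_e$, and $\mathbb E\chi_e^2=1$.

The probability of a feedback record is $\prod_{e:O_e=1}w_e^{\omega_e}(1-w_e)^{1-\omega_e}$. Its logarithmic derivative in the angle direction $h$ is $M_h$. Since $\chi_e$ equals $\cot(\varphi_e/2)$ or $-\tan(\varphi_e/2)$, we have $\partial\chi_e/\partial\varphi_e=-(1+\chi_e^2)/2$. Thus, for any function $F$ of the feedback,
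$$\partial_h\mathbb EF=\mathbb E[FM_h],\qquad \partial_k\partial_h\mathbb EF=\mathbb E\Big[F\Big(M_hM_k-\sum_eO_eh_ek_e\frac{1+\chi_e^2}2\Big)\Big].$$
Apply Cauchy–Schwarz to both identities. In the second, take $F$ to be the number of influenced nodes minus $L/2$. This gives
$$|\partial_h\mathbb EF|\le\sqrt{\mathbb E[F^2]\,Q(h)},\qquad|\partial_k\partial_hf(S,\cdot)|\le L\sqrt{Q(h)Q(k)}.\tag{5}$$
Both inequalities extend to all weights by continuity.

Now set $h=\varphi'-\varphi$ and follow the segment $\varphi+th$ for $t\in[0,1]$. Along it, $Q(h)\le D(t)$.

(a) Take $F=\sum_eO_er_e^2\in[0,1]$. Then (5) gives $|dD(t)/dt|\le D(t)$. Hence $D(t)\in[D/3,3D]$ along the whole segment.

(b) By Taylor's theorem and (5), $|f(S,w')-f(S,w)-\langle\sigma g_S,h\rangle|\le\frac32LD$. Moreover, $|w'_e-w_e-\sigma_eh_e|\le h_e^2/4$ and $g_{S,e}\le LP_{S,e}$. Replacing $\sigma h$ by $w'-w$ therefore adds at most $LD/4$.

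(c) Take $F=O_e$. Then (5) shows that $\sqrt{P_{S,e}(t)}$ changes by at most $\frac12\sqrt{3D}$ along the segment. Squaring gives both inequalities, at every point of the segment.

(d) Let $\sum_em_ek_e^2=1$. By (c), $Q(k)\le\max_e(2P_{S,e}+\frac32D)/m_e$ along the segment. Integrate the second bound in (5) and maximize over $k$. ∎

### A.3 Proof of Lemma 2

Write $\varepsilon=\varepsilon_j$ and $m=\hat P_N$. Apply Lemma 1 with $w=\hat w$ and $w'=\bar w$. Step 1 guarantees $\hat D_S\le\tau c_S$ for all $S$. By Lemma 1(c) and (1),
$$P_{N^+,e}\ge P_{N,e}\ge\tfrac12m_e-\tfrac34\tau c(N)\ge\tfrac13m_e .$$
The number of observations of $e$ in a completed Step 3 is therefore binomial with mean at least $4\lambda_jm_e$. It falls below $2\lambda_jm_e$ with probability at most $e^{-\lambda_j/2}$. Since $\lceil m_e\rceil\le2m_e$, all blocks of $e$ are otherwise complete.

Define the block means from the pre-drawn sequences, whether or not they are observed. For active $S$, the variables $\langle y^S,\tilde w^{(i)}\rangle$ are then i.i.d. Their mean is $\langle y^S,\bar w\rangle=\langle\hat g_S-\hat g_{S_0},\bar w\rangle$, because $\bar w$ lies in the column space of $X$. By (1) and (3), their variance is at most $(\varepsilon/64)^2$.

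By Chebyshev's inequality, each is within $\varepsilon/32$ of its mean with probability at least $3/4$. By Hoeffding's inequality, their median is that close with probability at least $1-e^{-\lambda_j/8}$.

By Lemma 1(b), the linearization errors for $S$ and $S_0$ total at most $4L\tau\varepsilon\le\varepsilon/32$. So the phase is inaccurate with probability at most $(|\mathcal A|+|\mathcal E|)e^{-\lambda_j/8}\le\delta_j$. ∎

### A.4 Proof of Lemma 3

Write $\varepsilon=\varepsilon_j$ and $B=\Gamma_\varepsilon^2/\varepsilon+L^2$. By (2), (4), and rescaling, there is an allocation $N^0$ such that
$$\Delta_{N^0}+\varepsilon|N^0|=B,\qquad V_{P_{N^0}}(g_S-g_{S_0})\le\varepsilon^2\ \text{ for all active }S.$$
By (4), $c(N^0)\le8B$. Form $N$ from $N^0$ by adding, for each node $u$:

- mass $L/\varepsilon$ on an active set that maximizes $\hat P_{S,u}$ among active sets;
- mass $5B/L^2$ on a set that contains $u$.

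Then $c(N)\le14B$. Put $m=\hat P_N$. Since $m_e\ge5B/L^2$ and $B\ge L^2$, the first constraint in (1) holds. By Lemma 1(c) and the construction, for every edge $e$ and every active set $A$,
$$m_e\ge\tfrac12P_{N^0,e}-6\tau B+5B/L^2\ge\tfrac12P_{N^0,e},\qquad \hat P_{A,e}/m_e\le\varepsilon/L .$$
Now use $\hat D_A\le\tau\varepsilon$, $m_e\ge1$, Lemma 1(d), and $\hat g_A\le L\hat P_A$. These give
$$\|\hat\sigma\hat g_A-\sigma g_A\|_m^2\le3L^2\tau\varepsilon\Big(\frac{2\varepsilon}L+\frac{3\tau\varepsilon}2\Big)\le\varepsilon^2,\qquad\|r\hat g_A\|_m^2\le L^2\hat D_A\frac\varepsilon L\le\varepsilon^2 .$$
Since $|\hat\sigma-\sigma|\le r/2$, it follows that $\|\sigma(\hat g_A-g_A)\|_m\le\frac32\varepsilon$.

For active $S$, let $y^0$ attain $V_{P_{N^0}}(g_S-g_{S_0})$, and set
$$y^S=y^0+(\hat g_S-g_S)-(\hat g_{S_0}-g_{S_0}).$$
This satisfies the second constraint in (1), and $\|\sigma y^S\|_m\le(\sqrt2+3)\varepsilon\le5\varepsilon$.

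We also have $\|ry^S\|_m\le5\varepsilon$. In the tabular case this holds because $y^S=\hat g_S-\hat g_{S_0}$, and otherwise because $r\le\sigma$. By (3), $\|(\hat\sigma+r/2)y^S\|_m\le10\varepsilon$. Multiplying $N$ by $640^2$ preserves the first constraint and enforces the third. ∎

## B Proof of Theorem 2

Let $\rho=2^{-11}\mathcal R$, so that $\eta^2=L^2(1+\Lambda)/\rho\le1/4$. Choose $\varepsilon\le L$ with $\min\{n\varepsilon,\Gamma_\varepsilon^2/\varepsilon\}\ge2^{10}\rho$, and let $n_0=\lceil\rho/\varepsilon\rceil\le n$. If $R(n,\bar w)>\rho$, take $w'=\bar w$. Assume otherwise.

**A poorly estimated difference.** Let $N^0_S$ be the expected number of plays of $S$ in the first $n_0$ rounds under $\bar w$. Then $\Delta_{N^0}+\varepsilon|N^0|\le3\rho$.

For each node $u$, take a set $A$ that maximizes $P_{A,u}/(\Delta_A+\varepsilon)$, and add mass $\rho/(L(\Delta_A+\varepsilon))$ on it. The resulting allocation $N$ has $\Delta_N+\varepsilon|N|\le4\rho$. The vector $m=P_N$ satisfies
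$$m_e\ge\frac{\rho\,P_{A,e}}{L(\Delta_A+\varepsilon)}\ \text{ for all }A\in\mathcal A,\qquad m_e\ge\frac\rho{2L^2}.\tag{6}$$
The second bound follows from the first by taking a set $A$ that contains the start node of $e$.

By (2), there are $S,S'\in\mathcal A_\varepsilon$ with
$$V:=V_m(g_S-g_{S'})\ge\frac{\varepsilon\Gamma_\varepsilon^2}{4\rho}\ge256\,\varepsilon^2 .$$
Let $y$ attain $V$, and define $z_e=4\varepsilon\sigma_e^2y_e/(Vm_e)$. The first-order condition for $y$ says that $z$ lies in the column space of $X$. Therefore
$$\langle g_S-g_{S'},z\rangle=\langle y,z\rangle=4\varepsilon,\qquad\sum_e\frac{m_ez_e^2}{\sigma_e^2}=\frac{16\varepsilon^2}V\le\frac1{16}.\tag{7}$$

**The alternatives.** Let $w^\pm=\bar w\pm z$. We claim that $|z_e|\le\eta\sigma_e^2$ for all $e$.

In the tabular case, (6) gives $|y_e|\le L\max\{P_{S,e},P_{S',e}\}\le2L^2\varepsilon m_e/\rho$. Hence $|z_e|\le\sigma_e^2L^2/(32\rho)$. Outside the tabular case, (6) and (7) give $z_e^2\le\sigma_e^2L^2/(8\rho)\le\sigma_e^4\Lambda L^2/(8\rho)$. The claim holds in both cases.

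Since $\eta\le1/2$, every $x$ between $\bar w_e$ and $w_e^\pm$ has $x(1-x)\ge\sigma_e^2/2$. Thus $w^\pm$ are valid weights, and their angles are within $r_e:=2|z_e|/\sigma_e$ of those of $\bar w$. Also, $\mathrm{kl}(\bar w_e,w^\pm_e)\le2z_e^2/\sigma_e^2$.

**No set is good in both alternatives.** By (6) and (7), $\sum_er_e^2\le1$, and every $A\in\mathcal A$ satisfies
$$2L\sum_eP_{A,e}r_e^2\le\frac{L^2}{2\rho}(\Delta_A+\varepsilon)\le\frac{\Delta_A+\varepsilon}8 .$$
Applying Lemma 1(b) four times gives
$$\begin{aligned}\Delta_A(w^+)+\Delta_A(w^-)&\ge f(S,w^+)+f(S',w^-)-f(A,w^+)-f(A,w^-)\\&\ge(2\Delta_A-2\varepsilon)+4\varepsilon-\frac\varepsilon2-\frac{\Delta_A+\varepsilon}4\ \ge\ \varepsilon .\end{aligned}$$
So the sums $Y^\pm=\sum_{t\le n_0}\Delta_{S_t}(w^\pm)$ satisfy $Y^++Y^-\ge\rho$ on every trajectory. For one choice of sign, the event $\{Y^\pm\ge\rho/2\}$ has probability at least $1/2$ under $\bar w$.

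**Change of measure.** By the chain rule and (7), the divergence between the laws of the first $n_0$ rounds under $\bar w$ and $w^\pm$ is
$$\sum_eP_{N^0,e}\,\mathrm{kl}(\bar w_e,w_e^\pm)\le\tfrac18.$$
By Pinsker's inequality, the same event has probability at least $1/4$ under the corresponding alternative. The regret there is at least $\rho/8=2^{-14}\mathcal R$. ∎

## C Proof of Theorem 3

The first statement follows from Theorems 1 and 2.

The function $\varepsilon\mapsto\sup_w\Gamma_\varepsilon(w)$ is defined by a first-order formula over the reals. It is thus semialgebraic by the Tarski–Seidenberg theorem, and hence monotone near $0$. It is bounded by (8) below, so the limit $\Gamma_{\mathcal G}$ exists.

If $\Gamma_{\mathcal G}>0$, taking $\varepsilon=\Gamma_{\mathcal G}/\sqrt n$ gives $\sup_w\mathcal R_n(w)\ge(1-o(1))\Gamma_{\mathcal G}\sqrt n$. Theorem 2 then gives the lower bound.

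For the upper bound, fix $\gamma>\Gamma_{\mathcal G}$ and put $x_j=\varepsilon_j\sqrt n/\gamma$. Apply Theorem 5 with $\delta_j=\min\{1,x_j^{-2}\}$, so that $\lambda_j\le C(K\log L+\log_+x_j)$. There is an index $j_0$, independent of $n$ and $w$, such that $\Gamma_{\varepsilon_j}(w)\le\gamma$ for all $j\ge j_0$.

The phases $j<j_0$ and all the terms involving $L^2$ contribute $o(\sqrt n)$, uniformly in $w$. The rest is at most
$$C\gamma\sqrt n\sum_j\min\Big\{x_j,\frac{K\log L+\log_+x_j}{x_j}\Big\}\le C\gamma\sqrt{nK\log L}.$$
The last step splits the geometric sequence $(x_j)$ at $\sqrt{K\log L}$. Finally, let $\gamma\downarrow\Gamma_{\mathcal G}$. ∎

## D Proof of Theorem 4

In each case we prove two facts about the claimed rate $\gamma$:

- $\Gamma_\varepsilon^2(w)=O(\gamma^2+\varepsilon L^2)$ for all admissible $w$ and all $\varepsilon\le L$, with an extra factor $\log^2L$ for rays and trees;
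- one admissible $w$ has $\Gamma_\varepsilon(w)=\Omega(\gamma)$ for all $\varepsilon$.

Theorems 1 and 2 then give the result, since the stated horizons ensure $L^2|\mathcal E|=O(\gamma\sqrt n)$.

### D.1 Two general estimates

Write $v_{S,u}=\sum_{e\text{ leaving }u}\sigma_e^2g_{S,e}^2$.

**Lemma 4.** *For any numbers $b_u\ge0$, there is a distribution $\mu$ on $\mathcal A_\varepsilon$ such that $\sum_ub_uP_{S,u}/P_{\mu,u}\le\sum_ub_u$ for all $S\in\mathcal A_\varepsilon$. Consequently, if $v_{S,u}\le b_uP_{S,u}$ for all $u$ and all $S\in\mathcal A_\varepsilon$, then $\Gamma_\varepsilon^2\le4\sum_ub_u$.*

*Proof.* Discard the nodes that have $b_u=0$ or that no set in $\mathcal A_\varepsilon$ can influence. Let $\mu$ maximize $\sum_ub_u\log P_{\mu,u}$. The derivative towards any $S\in\mathcal A_\varepsilon$ is nonpositive, which gives the first claim. For the second, use $\Delta_\mu\le\varepsilon$ and $(g-g')^2\le g^2+g'^2$ for $g,g'\ge0$. ∎

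Apply the first bound in (5) to the number of influenced nodes minus $L/2$, with $h$ supported on the edges leaving $u$. This gives $v_{S,u}\le L^2P_{S,u}/4$. Hence, on every graph,
$$\Gamma_\varepsilon^2\le L^3.\tag{8}$$

**Lemma 5.** *Let $U$ be a set of nodes whose incoming edges all have weight zero. Suppose that each $u\in U$ belongs to an optimal set $S_u$ and is absent from some other optimal set. Then $\Gamma_\varepsilon^2\ge\frac1K\sum_{u\in U}v_{S_u,u}$ for all $\varepsilon$.*

*Proof.* A node of $U$ is influenced only when it is a seed. So $\sum_{u\in U}P_{\mu,u}\le K$ for every distribution $\mu$. Compare $S_u$ with an optimal set that omits $u$. The maximum in (2) is then at least $\max_uv_{S_u,u}/P_{\mu,u}$, which is at least $\frac1K\sum_uv_{S_u,u}$. ∎

In the constructions below, unspecified weights are zero.

### D.2 Bars, grids, and complete graphs

On the bar graph, $g_{S,e}\le P_{S,e}$, so Lemma 4 gives $\Gamma_\varepsilon^2\le L$. For the lower bound, give one direction of each bar weight $1/2$. Lemma 5 then gives $\Gamma_\varepsilon^2\ge L/(8K)$.

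For the grid, the upper bound is (8). For the lower bound, take $K$ disjoint horizontal bands of $4i-1$ rows each, with $i$ maximal. Number the rows of the first band from $0$, and define two sets within that band:

- $A$ is its left column together with the interiors of the rows congruent to $0$ modulo $4$;
- $B$ is its right column together with the interiors of the rows congruent to $2$ modulo $4$.

These sets are disjoint and connected, and they have the same size $a=\Omega(L)$. Let $U$ consist of the $\Omega(L)$ interior nodes of the odd rows. Give each of them one edge of weight $1/2$ into $A$ and one into $B$.

In each other band, choose a connected set of size $a+1$. Give weight $1$ to the edges inside each of these sets, inside $A$, and inside $B$.

No single node has spread above $a+1$, and spread is subadditive. It is therefore optimal to take any one node of $U$ and one node from each of the $K-1$ chosen sets. Each $u\in U$ has $v_{S_u,u}=a^2/2$, so Lemma 5 gives $\Gamma_\varepsilon^2=\Omega(L^3)$.

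The complete graph contains a grid on $\lfloor\sqrt L\rfloor^2$ nodes, so it satisfies the same two bounds.

### D.3 Trees: upper bound

Let $\pi_{S,e}=(1-w_e)g_{S,e}$. This is the expected number of nodes for which $e$ is closed and pivotal. We have $\sigma_e^2g_{S,e}^2\le LP_{S,e}\pi_{S,e}$. By Lemma 4, it suffices to prove
$$\sum_e\max_{S\in\mathcal A_\varepsilon}\pi_{S,e}=O(L\log^2L+\varepsilon L\log L).\tag{9}$$

Root the tree. Suppose that $e=(u,y)$ is closed and pivotal for $z$. Then $e$ is closed, $z$ lies on the side of $y$, and the path from $y$ to $z$ is open. Call this latter event $E_{e,z}$. It does not depend on $S$. For the edges of a single directed path ending at $z$, these events are disjoint. Taking the path from the root to each $z$ shows that the downward edges contribute at most $L$ to (9).

For the upward edges, partition the nodes into heavy paths by joining each node to a child with the largest subtree. Let $T_H$ be the subtree rooted at the top of a heavy path $H$. Each node lies in at most $1+\log_2L$ of these subtrees.

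Fix $H$, and consider the edges from nodes of $H$ to their parents. Targets $z\in T_H$ contribute at most $|T_H|$ in total, by disjointness along the path from the bottom of $H$ to $z$.

For targets outside $T_H$, let $p$ be the parent of the top of $H$. We may assume that $S$ meets $T_H$ and that $p\notin S$, since otherwise these targets contribute nothing. Let $Z$ be the event that no seed in $T_H$ reaches $p$. Let $M\le L$ be the expected number of nodes outside $T_H$ that are reached from $p$ but not from $S\setminus T_H$.

Replacing one seed in $T_H$ by $p$ gains $\mathbb P(Z)M$ outside $T_H$ and loses at most $|T_H|$ inside. Since $S\in\mathcal A_\varepsilon$,
$$\mathbb P(Z)\,M\le|T_H|+\varepsilon .$$

Let $q_e$ be the probability that $e$ is the highest closed edge among those under consideration. Let $Q_e$ be the sum of $q_{e'}$ over the edges $e'$ at or above $e$. Neither quantity depends on $S$.

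Given that $e$ is the highest closed edge, $Z$ occurs exactly when no node of $H$ above $e$ is a seed or is reached from a seed in its side subtrees. Let $\nu_e$ be the probability of this event. It does not decrease as $e$ moves up, so $\mathbb P(Z)\ge Q_e\nu_e$.

The edges inside and outside $T_H$ are independent. The outside targets therefore contribute to $\pi_{S,e}$ at most
$$q_e\nu_eM\le(|T_H|+\varepsilon)\,q_e\min\{L,1/Q_e\}.$$
This bound does not depend on $S$, and
$$\sum_eq_e\min\{L,1/Q_e\}\le\int_0^1\min\{L,1/x\}\,dx=1+\log L .$$
Summing over the at most $L$ heavy paths proves (9).

### D.4 Trees: lower bound

Suppose that the tree contains the following disjoint subtrees:

- a subtree $A$ of size $a$, rooted at a node $o$;
- subtrees $B_i$ of sizes $b_i$, rooted at neighbors $u_i$ of $o$;
- $K-1$ further rooted *spare* subtrees of size $s$, where $2b_i\le s\le a$ for all $i$.

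Within each subtree, give weight $1$ to the edges directed away from its root. Give $(u_i,o)$ weight $1-b_i/a$. Then $o$ and every $u_i$ have spread $a$, and no node has more.

Any $j\ge2$ seeds in $A\cup\bigcup_iB_i$ have spread at most $a+js/2\le a+(j-1)s$. Every other seed adds at most $s$. So the spare roots, together with $o$ or with any one $u_i$, form an optimal set. Since $v_{S_{u_i},u_i}=b_i(a-b_i)\ge ab_i/2$, Lemma 5 gives
$$\Gamma_\varepsilon^2\ge\frac a{2K}\sum_ib_i .$$

It remains to find such subtrees with $a=\Omega(L)$ and $\sum_ib_i=\Omega(L)$. To *halve* a branch of size $b$ means to prune it to $\max\{1,\lfloor b/2\rfloor\}\ge b/3$ nodes, keeping its root. Let $t=\lfloor L/(100K^2)\rfloor$. Root the tree, and repeatedly cut off a minimal descendant subtree with at least $t$ nodes.

*Case 1: there are at least $K$ pieces.* Prune one piece to $t$ nodes, and let $o$ be its centroid. The branches at $o$ have size at most $t/2$, so some group of them has total size in $[(t-1)/4,\,t/2]$. Halve these branches to obtain the $B_i$. Let $A$ consist of $o$ and the other branches, and put $s=a$. Prune $K-1$ other pieces to size $s$.

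*Case 2: there are fewer than $K$ pieces.* Then $K\ge2$, and some piece has at least $L/(2K)$ nodes. All branches at its root $o$ have fewer than $t$ nodes. Let $s'$ be the size of the $(K-1)$-th largest branch.

If $s'\ge2$, put $s=s'$ and take the spare subtrees inside the $K-1$ largest branches. If $s'=1$, put $s=2$ and take $K-1$ edges of the matching that avoid $o$.

Discard the $K-1$ largest branches and all branches that meet a spare subtree. This removes at most $3Kt$ nodes. The remaining branches have size at most $s\le t$, and they can be split into two groups of total size at least $L/(10K)\ge s$ each. One group forms $A$ together with $o$. Halving the branches of the other group gives the $B_i$.

A sufficiently large ray graph has a matching of size $K$, so this argument also covers rays.

### D.5 Stars

Let $o$ be the center. For a leaf $i$, write $p_i=w_{(o,i)}$ and $q_i=1-w_{(i,o)}$.

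*Lower bound.* Let $a=\lfloor L/2\rfloor$. Give $a-1$ leaves $p_i=q_i=1$. Give the other leaves, which form $U$, the values $p_i=0$ and $q_i=q=a^{-1/K}$.

Any $K$ leaves of $U$ have spread $K+a(1-q^K)=K+a-1$, and no seed set does better. For such a set, each seed's edge has $g=aq^{K-1}=1/q$, so $v_{S_u,u}=1/q-1$. Lemma 5 gives $\Gamma_\varepsilon^2=\Omega(L^{1+1/K})$.

*Upper bound.* At the center, $v_{S,o}\le LP_{S,o}$. At a leaf, $v_{S,i}=0$ unless $i\in S$ and $o\notin S$. For such a set $S\in\mathcal A_\varepsilon$, put
$$a_S=1+\sum_{j\notin S}p_j,\qquad\pi_S=a_S\prod_{j\in S}q_j,\qquad\text{so that}\quad f(S,w)=K+a_S-\pi_S .$$
Since $q_ig_{S,(i,o)}=\pi_S$ and $g_{S,(i,o)}\le L$,
$$v_{S,i}\le\min\{L\pi_S,\ \pi_S^2/q_i\}.\tag{10}$$
Exchanging a seed for $o$ gives spread at least $K+a_S-1$. Hence $\pi_S\le1+\varepsilon$.

If $q_i\ge L^{-1/K}$, then (10) gives $v_{S,i}=O(L^{1/K}+L\varepsilon)$. If $q_i\le L^{-2}$, then $v_{S,i}\le q_iL^2\le1$.

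Divide the remaining leaves into $O(\log L)$ classes, so that within a class the values $q_i$ differ by at most a factor of $2$. In each class, call the $K$ leaves with the smallest $p_i$ *exceptional*, or all of its leaves if it has fewer than $K$. For exceptional leaves we use $v_{S,i}\le L(1+\varepsilon)$.

For any other leaf $i$ of a class, compare $S$ with the set of that class's exceptional leaves. This gives
$$\pi_S\le\varepsilon+Kp_i+L(2q_i)^K.$$
We have $L^2q_i^{2K-1}\le L^{1/K}$, so (10) yields $v_{S,i}=O(L\varepsilon+Lp_i+L^{1/K})$.

Apart from the terms $Lp_i$, these bounds give numbers $b_u$ with $\sum_ub_u=O(L^{1+1/K}+\varepsilon L^2)$. Take the corresponding distribution from Lemma 4.

If a term $Lp_i$ occurs at all, then some $S^\circ\in\mathcal A_\varepsilon$ contains a leaf with $q_i<L^{-1/K}\le1/2$. This set influences the center with probability at least $1/2$. Mix it into the distribution with weight $1/2$, so that $P_{\mu,j}\ge p_j/4$ for every leaf $j$. For any $S$, the at most $K$ terms $Lp_i/P_{\mu,i}$ then total $O(L)$. Hence $\Gamma_\varepsilon^2=O(L^{1+1/K}+\varepsilon L^2)$.

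### D.6 Complete graphs with small weights

*Upper bounds.* For $\beta>1$, use (8). For $\beta<1$, counting paths shows that every node has spread at most $1/(1-\beta)$. Condition on the set influenced when $e$ is closed. The edges leaving the other nodes are still unexplored, so $g_{S,e}\le P_{S,e}/(1-\beta)$. Thus $v_{S,u}\le P_{S,u}\,\beta/(1-\beta)^2$, and Lemma 4 gives $\Gamma_\varepsilon^2=O(L)$.

*Lower bounds.* Fix $\alpha\in(0,1)$ and $\beta'\in(0,\beta)$, with $\alpha\beta'>1$ if $\beta>1$. Choose a core of $\lfloor\alpha L\rfloor$ nodes, and let $U$ be the other nodes. Give weight $\beta'/L$ to every edge that ends in the core.

Replacing a core seed by an unused node of $U$ does not decrease the spread. To see this, exchange the states of their edges to the other core nodes. By symmetry, every $K$-subset of $U$ is therefore optimal.

Let $s$ be the spread of one core node. With probability at least $(1-\beta'/L)^{KL}=\Omega(1)$, all edges leaving such a seed set are closed. Each of its edges into the core thus has $g_{S,e}=\Omega(s)$, and so $v_{S_u,u}=\Omega(s^2)$. Lemma 5 gives $\Gamma_\varepsilon^2=\Omega(Ls^2)$.

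We always have $s\ge1$. The set reached from a core node has the same law as the component of a vertex in $G(\lfloor\alpha L\rfloor,\beta'/L)$, because the two exploration processes coincide. If $\alpha\beta'>1$, this random graph has a component of size $\Omega(L)$ with probability tending to one [25]. In that case $s=\Omega(L)$.

Finally, for $n\ge L^7$, the relative perturbation $\eta$ in Theorem 2 tends to zero as $L$ grows. Since $\beta'<\beta$, the alternative weights remain in $[0,\beta/L]$. ∎
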